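# How deep must a Residual Network be to train without storing activations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sander, Ablin and Peyré proposed to train a Residual Network (ResNet) of depth $N$ without storing its activations, by recovering them with a reverse Euler scheme. They showed that the resulting error on the gradient vanishes as $N\to\infty$. We ask whether training with this approximate gradient converges at a fixed depth. For Fourier-feature residual functions and inputs at mutual distance at least $q$, we show that the depth required in the worst case is of order $1/q$. Above this threshold, the loss decreases at least half as fast as with backpropagation, however ill-conditioned the problem is. Below it, we exhibit $2N$ inputs and a ball of weights, of radius independent of $N$, in which every global minimizer is unstable. We then show that no depth works for all datasets. For two-layer tanh residual functions of any width and any depth, almost every choice of weights is unstable on an open set of inputs that it fits perfectly. Neither Heun's method nor finitely many fixed-point corrections remove this instability.

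## 1 Introduction

**Problem setup.** Let $h=1/N$ and $f_n=f(\cdot,\theta_n)$. From an input $x_0=x\in\mathbb R^d$, a ResNet computes
$$x_{n+1}=x_n+hf_n(x_n),\qquad 0\le n<N. \tag{1}$$
The discrete adjoint method of Sander et al. [1] keeps only $\tilde x_N=x_N$. During backpropagation, it replaces the activations by
$$\tilde x_n=\tilde x_{n+1}-hf_n(\tilde x_{n+1}). \tag{2}$$
Under regularity assumptions, $\tilde x_n-x_n=O(1/N)$ [1, Prop. 3], with a corresponding bound on the gradient [1, Prop. 4].

These estimates hold at fixed weights. They do not say what training does, because the approximate gradient need not be the gradient of any function. The method corrects the error of each sample at a slightly wrong place, and this place may be occupied by another sample. Our contributions are as follows.

- In Section 3, we show that this effect can send the loss to infinity on a convex problem, at any depth (Prop. 1). For Fourier-feature residual functions, we bound the *relative* gradient error by $O(1/(Nq))$ and deduce convergence when $N\gtrsim1/q$ (Th. 1). We show that this threshold is sharp (Th. 2), and that the instability is always slow (Prop. 2).
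- In Section 4, we turn to two-layer tanh residual functions with all their weights trained. At every width and depth, almost every network is an unstable minimizer for some datasets (Th. 3).

## 2 Background and related work

**Adjoint method.** Solving the forward equation backward in time was proposed for Neural ODEs in [2]. The resulting gradient errors are analyzed in [1, 3, 4], which also report experiments where training fails or degrades. Reversible architectures avoid these errors by changing the forward rule [5, 6]. A contractive residual block can also be inverted by fixed-point iteration [7]. We know of no earlier depth threshold or generic instability result for training with (2).

**Convergence of deep ResNets.** With exact gradients, convergence from a small initial loss follows from Polyak–Łojasiewicz (PL) inequalities [1, 8, 9]. Section 3 uses the linearly parametrized residual functions of Barboni, Peyré and Vialard [8], whose PL constant also depends on the separation of the data. The way we pass from a PL inequality to convergence is the same as theirs. Our relative error bound uses a Bernstein inequality of the type known in scattered data interpolation [10].

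**Mismatched adjoints.** A linear iteration with an inexact transpose can diverge. This is known in tomography [11, 12] and, in another form, in off-policy reinforcement learning [13]. Here the mismatch is determined by the weights and vanishes with depth, and the question is when it matters. Our use of a permutation of the samples to reverse a determinant is in the spirit of Mairhuber's theorem [14].

**Memory-free flow.** Fix a nonzero orthogonal projection $Q$ of $\mathbb R^d$. The full squared loss corresponds to $Q=I$, and a scalar readout to rank one. Given samples $(x^j,y^j)_{j\le S}$, let
$$r_j=Q(x_N(x^j)-y^j),\qquad L=\frac1{2S}\sum_j|r_j|^2 .$$
Set $A_N=I$ and $A_n=A_{n+1}(I+hDf_n(x_n))$. The differential of $x_N$ with respect to the weights is
$$J(x)\beta=h\sum_nA_{n+1}\,\partial_\theta f(x_n,\theta_n)\beta_n .$$
Define $\tilde A_n$ and $\tilde J$ by replacing $x_n$ with $\tilde x_n$, and let
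$$G=\frac NS\sum_jJ(x^j)^\top r_j=N\nabla L,\qquad \tilde G=\frac NS\sum_j\tilde J(x^j)^\top r_j .$$
The gradient flow, rescaled as in [1], is $\dot\theta=-G$. The *memory-free flow* is $\dot\theta=-\tilde G$.

Weights with $L=0$ are called *interpolators*. They are equilibria of both flows. At an interpolator, the differential of $\tilde G$ is
$$\tilde H=\frac NS\sum_j\tilde J(x^j)^\top QJ(x^j). \tag{3}$$

**Definition 1.** An interpolator is *unstable* if $\tilde H$ has an eigenvalue with negative real part.

An unstable interpolator has a neighborhood $\mathcal U$ such that the points whose forward trajectory stays in $\mathcal U$ lie in a $\mathcal C^1$ submanifold of positive codimension. This is the center-stable manifold theorem [15, Th. III.7], applied to the time-one map. Almost every trajectory started in $\mathcal U$ therefore leaves it. With exact gradients, (3) is positive semidefinite and no interpolator is unstable.

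**Notations.** The coordinates of $x$ in the canonical basis $(e_i)$ are $x_{(i)}$. The $\mathcal C^s$ norm is the supremum of the derivatives of order at most $s$. Weights carry the inner product $\langle\beta,\beta'\rangle=\frac1N\sum_n\langle\beta_n,\beta'_n\rangle$, so that $\dot L=-\langle G,\tilde G\rangle$ along the memory-free flow.

For functions and measures on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, we use the Sobolev norms $\|u\|_s^2=\sum_k(1+|k|^2)^s|\hat u_k|^2$, normalized so that $\|\cdot\|_{-s}$ is dual to $\|\cdot\|_s$. The projection on the frequencies $|k|\le K$ is $P_K$.

## 3 Depth and resolution of the data

We first isolate the mechanism on an explicit example. We then determine the depth that rules it out.

### 3.1 A diverging example

Fix $\eta\in(0,\frac12)$. Let $g$ be smooth and $2\pi$-periodic, zero on $[0,1-\eta]$ and nondecreasing on $[0,1]$, with $g(1)=\pi$. Consider the residual function and the $2N$ inputs
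$$f^\star(x)=g(x_{(2)})e_1+e_2,\qquad x^j=\frac{\pi j}Ne_1,\quad 1\le j\le2N. \tag{4}$$
Take $f_n=f^\star$ for all $n$, and $x\in\mathbb Re_1$. The second coordinate of both $x_n$ and $\tilde x_n$ is $n/N$. The errors on the first coordinate telescope, which gives
$$\tilde x_n(x)=x_n(x-\Delta_ne_1),\qquad \Delta_n=\frac{\pi-g(n/N)}N. \tag{5}$$
Thus $\Delta_n=\pi/N$ in all but at most $\eta N$ layers. In these layers, the activation recovered for sample $j$ is exactly that of sample $j-1$, modulo $2\pi$.

**Proposition 1** (Divergence on a convex problem). *Let $d=3$, $Q=e_3e_3^\top$ and $f(x,\theta_n)=f^\star(x)+\theta_n^\top\varphi(x_{(1)})\,e_3$. Assume that $\varphi(\xi)^\top\varphi(\xi')=\sum_{k=0}^K\kappa_k\cos k(\xi-\xi')$, with $\kappa_k>0$ and $K\ge N$. For the inputs (4) and any labels, $L$ is a convex quadratic function of $\theta$. Along the memory-free flow, $L\to+\infty$ exponentially fast for every initialization outside an affine hyperplane.*

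The proof is in Appendix A.1.

### 3.2 A sharp threshold

**Setting.** Fix an integer $\tau\ge d+3$. Let $\mathcal H_K$ be the space of real trigonometric vector fields with frequencies $|k|\le K$, equipped with the norm $\|\cdot\|_\tau$. We take $f_n\in\mathcal H_K$, and $\theta_n$ lists its coordinates in an orthonormal basis. This is a two-layer residual function with frozen sine and cosine features. The output of the network is nonlinear in $\theta$.

Inputs are *$q$-separated*, with $0<q\le1$, if their mutual distances in $\mathbb T^d$ are at least $q$.

**Assumption 1.** For all $n$, $\|f_n\|_{\mathcal C^{\tau+2}}\le R$.

**Theorem 1** (Convergence above the threshold). *There are $C,c>0$, depending only on $d,\tau,R$, with the following property. Let the inputs be $q$-separated, let $N,K\ge C/q$, and set $\lambda=cq^{2\tau-d}/S$. At all weights satisfying Assumption 1, and for any labels,*
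$$\|\tilde G_n-G_n\|\le\frac C{2Nq}\|G_n\|,\qquad \langle G,\tilde G\rangle\ge\frac12\|G\|^2\ge\lambda L. \tag{6}$$
*Hence $L(t)\le e^{-\lambda t}L(0)$ along the memory-free flow as long as Assumption 1 holds. If it holds initially with $R-1$ in place of $R$, and $\sqrt{L(0)}\le c\lambda$, then it holds at all times and the flow converges to an interpolator.*

The proof is in Appendix A.3.

**Implication.** The argument of [1, Prop. 4] gives $\|\tilde G-G\|=O(\sqrt L/N)$. Together with the PL inequality, this guarantees descent only for $N\gtrsim\lambda^{-1/2}$. For well-spread data, $q\asymp S^{-1/d}$, and this condition reads $N\gtrsim S^{\tau/d}$. Theorem 1 replaces it by $N\gtrsim S^{1/d}$, whose exponent does not depend on the smoothness of the features.

The next result shows that the order $1/q$ cannot be improved. It starts from tied weights, as in the fine-tuning procedure of [1], and all the parameters are trained.

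**Theorem 2** (Failure below the threshold). *Let $d\ge2$. There are a function $f^\star$ of the form (4) and constants $\rho,C>0$, depending only on $d,\tau$, such that the following holds for $N\ge C$ and $K\ge CN$. The ball*
$$\mathcal B=\{\theta:\ \max_n\|f_n-f^\star\|_{\mathcal C^{\tau+2}}<\rho\}$$
*contains the tied weights $\theta^\star$ given by $f_n=P_Kf^\star$, and:*

1. *Take the inputs (4), any labels, and $Q$ of odd rank. Every interpolator in $\mathcal B$ is unstable. The initializations from which the memory-free flow converges to a point of $\mathcal B$ form a null set. In contrast, the gradient flow started close enough to any such interpolator converges exponentially fast to an interpolator in $\mathcal B$.*
2. *Take any $Q$, and labels generated by $\theta^\star$. Then $\theta^\star$ is unstable for the inputs (4). It is also unstable for $S$ independent uniform inputs on $[0,2\pi]e_1$, with probability tending to one as $S\to\infty$.*

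The proof is in Appendix A.4. The inputs (4) have $q=\pi/N$. For $R$ large enough, the depth beyond which all $q$-separated datasets are stable thus lies between two constant multiples of $1/q$.

Since $\rho$ does not depend on $N$, the flow cannot settle on a nearby interpolator. The obstruction is a sign. By (5), the recovery acts approximately as a cyclic permutation of $2N$ samples. This permutation is odd, and the resulting negative determinant survives perturbations of the weights.

The instability takes a long time to appear.

**Proposition 2** (Slow instability). *Under Assumption 1, with $K\ge N\ge C$ and arbitrary data, the memory-free flow satisfies*
$$\dot L\le-\tfrac14\|G\|^2+CN^{d-2\tau}L,$$
*where $C$ depends only on $d,\tau,R$.*

The proof is in Appendix A.5. If Assumption 1 holds up to time $N^{2\tau-d}$, integrating gives $L=O(L(0))$ on this interval. It also gives a time at which the true gradient satisfies $\|G\|=O(N^{d/2-\tau}\sqrt{L(0)})$, far below the $O(1/N)$ accuracy of the recovery.

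## 4 Generic instability of two-layer residual functions

One might attribute Theorem 2 to periodicity, to the frozen features, or to the choice of $f^\star$. We now remove all three. Each block has $m$ neurons,
$$f_n(x)=\sum_{i\in\text{block }n}v_i\tanh(w_i^\top x+b_i), \tag{7}$$
and all the weights $(v_i,w_i,b_i)$ are trained. We also allow two more accurate recoveries.

**Fixed-point corrections.** For a fixed $k\ge1$, set $\tilde x_n=\Phi^k(\tilde x_{n+1})$, where $\Phi(z)=\tilde x_{n+1}-hf_n(z)$, as in [7]. The case $k=1$ is (2).

**Heun's method.** Following [1], take blocks $f_0,\dots,f_N$ and replace (1) by
$$\hat x_n=x_n+hf_n(x_n),\qquad x_{n+1}=x_n+\tfrac h2\big(f_n(x_n)+f_{n+1}(\hat x_n)\big).$$
The reverse step is the same formula with $h$ replaced by $-h$ and with $f_n,f_{n+1}$ exchanged. To define $\tilde J$, step $n$ is differentiated at $\tilde x_n$. For this scheme we only consider weights with $\sum_{i\in\text{block }N-1}|v_i||w_i|<N$.

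**Theorem 3** (No depth suffices for all datasets). *Let $d\ge2$, $m\ge1$ and $N\ge1$, and choose one of the schemes above. For Lebesgue-almost every $\theta^\star$, the following holds. For every nonempty open set $\Omega\subset\mathbb R^d$ and every large enough $S$, there is a nonempty open set of inputs $(x^j)_j\in\Omega^S$ for which $\theta^\star$, with the labels it generates, is unstable. If $Q=I$, one can also require that the Hessian of $L$ at $\theta^\star$ be positive definite.*

In the last case, $\theta^\star$ is an isolated global minimizer that attracts the gradient flow exponentially fast, while almost every nearby memory-free trajectory escapes.

The proof is in Appendix A.6. We find a variation of the weights whose effect on the output changes sign across a hypersurface. Stability on all datasets would force some variation, computed with the recovered activations, to vanish on the same hypersurface. We show that generically none does.

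## Conclusion, limitations and future works

The depth needed by the adjoint method is governed by the resolution of the data. With Fourier features, a depth of order $1/q$ is sufficient, and necessary in the worst case. With two-layer tanh blocks, no depth gives stability on all datasets.

Theorem 1 needs either bounded weights along training or a small initial loss. Theorems 2 and 3 do not describe where the escaping trajectories go, and Theorem 3 gives no bound on $S$ or on the escape rate. Our results concern smooth residual functions, and we do not claim that they explain the ImageNet failure reported in [1]. The sharp threshold for Heun's method remains open.

# APPENDIX

## A Proofs

### A.1 Proof of Prop. 1

The first two coordinates do not depend on $\theta$, and they satisfy (5). The residuals are therefore affine in $\theta$. With $\xi_j=\pi j/N$, they follow $\dot r=-Wr$, where
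$$W_{ij}=\frac1{2N^2}\sum_n\sum_k\kappa_k\cos k(\xi_i-\xi_j+\Delta_n).$$
This matrix is circulant. The vector $((-1)^j)_j$ is a left eigenvector, with eigenvalue
$$\sum_{k\equiv N\ (\mathrm{mod}\ 2N)}\kappa_k\,\frac1N\sum_n\cos(k\Delta_n)\le-(1-2\eta)\sum_{k\equiv N\ (\mathrm{mod}\ 2N)}\kappa_k<0 .$$
Hence $|\sum_j(-1)^jr_j|$ grows exponentially unless it vanishes initially. The sum is an affine function of $\theta$, and it is nonconstant because $\kappa_N>0$. ∎

### A.2 Three lemmas

Here $x_n,\tilde x_n,A_n,\tilde A_n$ are viewed as functions of the input. Constants may change from line to line. The first lemma extends the estimates of [1] to derivatives. It holds in any dimension and does not use periodicity.

**Lemma 1.** *Under Assumption 1, $x_n-\mathrm{id}$, $\tilde x_n-\mathrm{id}$, $A_n$ and $\tilde A_n$ are bounded in $\mathcal C^{\tau+1}$, uniformly in $n$ and $N$, and*
$$\|\tilde x_n-x_n\|_{\mathcal C^\tau}+\|\tilde A_n-A_n\|_{\mathcal C^\tau}\le C/N .$$
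*For $N\ge C$, $x_n$ is a diffeomorphism, and $x_n^{-1}-\mathrm{id}$ and $A_n^{-1}$ are uniformly bounded in $\mathcal C^\tau$.*

*Proof.* The maps $x_n$ and $\tilde x_n$ are compositions of at most $2N$ maps $\mathrm{id}\pm hf_l$. Let $s\le\tau+2$, and assume that their derivatives of orders $1,\dots,s-1$ are bounded. By the chain rule, each composition changes a bound $a$ on the derivative of order $s$ into at most $(1+Ch)a+Ch$. Gronwall's lemma and induction on $s$ bound all these derivatives. Then $\|A_n\|_{\mathcal C^{\tau+1}}\le(1+Ch)\|A_{n+1}\|_{\mathcal C^{\tau+1}}$, and likewise for $\tilde A_n$.

For two such compositions $X,Y$, writing $F(X)-F(Y)$ as an integral of $DF$ gives
$$\|F(X)-F(Y)\|_{\mathcal C^\tau}\le C\|F\|_{\mathcal C^{\tau+1}}\|X-Y\|_{\mathcal C^\tau}.$$
The error $E_n=\tilde x_n-x_n$ satisfies $E_N=0$ and $E_n=E_{n+1}-h(f_n(\tilde x_{n+1})-f_n(x_n))$. Hence
$$\|E_n\|_{\mathcal C^\tau}\le(1+Ch)\|E_{n+1}\|_{\mathcal C^\tau}+Ch^2,$$
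so that $\|E_n\|_{\mathcal C^\tau}\le Ch$. Taking $F=Df_n$ gives the same recursion for $\tilde A_n-A_n$.

For large $N$, each $hf_l$ is a contraction, so each layer is a diffeomorphism. The inverses of $Dx_n$ and $A_n$ have norm at most $(1-Ch)^{-N}$. The remaining bounds follow by differentiating the inverses. ∎

**Lemma 2.** *Let $\mu=\frac1S\sum_jr_j\delta_{x^j}$ with $q$-separated points, and let $|r|^2=\sum_j|r_j|^2$. With constants depending only on $d,\tau$,*
$$\|\mu\|_{-\tau}\ge cq^{\tau-d/2}|r|/S,\qquad \|\mu\|_{1-\tau}\le Cq^{-1}\|\mu\|_{-\tau}.$$

*Proof.* Let $\chi$ be smooth and supported in the ball of radius $\frac12$, with $\chi(0)=1$. The field $u=\sum_jr_j\chi((\cdot-x^j)/q)$ satisfies $\mu(u)=|r|^2/S$ and $\|u\|_\tau\le Cq^{d/2-\tau}|r|$. This proves the first inequality.

Let $s=\tau-1>d/2$. The Sobolev embedding, rescaled to the disjoint balls $B(x^j,q/2)$, gives for any $u$
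$$\sum_j|u(x^j)|^2\le Cq^{-d}\big(\|u\|_0^2+q^{2s}\|u\|_s^2\big).$$
If $P_{1/q}u=0$, then $\|u\|_0\le q^s\|u\|_s$. By duality and the first inequality,
$$\|(I-P_{1/q})\mu\|_{-s}\le Cq^{s-d/2}|r|/S\le Cq^{-1}\|\mu\|_{-\tau}.$$
Finally, $\|P_{1/q}\mu\|_{-s}\le2q^{-1}\|\mu\|_{-\tau}$. ∎

A pair $(M,X)$ is *$\Lambda$-regular* if $M$ is an invertible matrix field, $X$ is a diffeomorphism, and $M$, $M^{-1}$, $X-\mathrm{id}$, $X^{-1}-\mathrm{id}$ are periodic with $\mathcal C^\tau$ norm at most $\Lambda$. To a pair we associate the operator $Tu=M\,(u\circ X)$, and we write $T^*\mu(u)=\mu(Tu)$.

**Lemma 3.** *Let $(M,X)$ be $\Lambda$-regular and let $\mu$ be a vector measure. With constants depending only on $d,\tau,\Lambda$:*

- *(a) For $s\in\{\tau-1,\tau\}$, $c\|\mu\|_{-s}\le\|T^*\mu\|_{-s}\le C\|\mu\|_{-s}$.*
- *(b) Let $T'$ be associated to $(M',X')$, where $M'-M$ and $X'-X$ are periodic with $\mathcal C^{\tau-1}$ norm at most $\varepsilon\le c$. Then $\|(T'-T)^*\mu\|_{-\tau}\le C\varepsilon\|\mu\|_{1-\tau}$.*
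- *(c) If $\|\mu\|_{1-\tau}\le b\|\mu\|_{-\tau}$ and $K\ge Cb$, then $\|P_KT^*\mu\|_{-\tau}\ge c\|\mu\|_{-\tau}$.*

*Proof.* By the chain rule and a change of variables, $T$ and $T^{-1}u=(M^{-1}u)\circ X^{-1}$ are bounded for $\|\cdot\|_s$. Duality gives (a).

For (b), let $X_a=X+a(X'-X)$. For small $\varepsilon$, these maps are diffeomorphisms with Jacobian bounded below and with bounded derivatives up to order $\tau-1$. The identity
$$(T'-T)u=(M'-M)(u\circ X')+M\int_0^1(Du\circ X_a)(X'-X)\,\mathrm da$$
thus gives $\|(T'-T)u\|_{\tau-1}\le C\varepsilon\|u\|_\tau$. We conclude by duality.

For (c), combine (a) with $\|(I-P_K)T^*\mu\|_{-\tau}\le K^{-1}\|T^*\mu\|_{1-\tau}\le CbK^{-1}\|\mu\|_{-\tau}$. ∎

### A.3 Proof of Th. 1

Let $\mu=\frac1S\sum_jr_j\delta_{x^j}$. Let $T_n$ and $T'_n$ be associated to $(A_{n+1},x_n)$ and $(\tilde A_{n+1},\tilde x_n)$. By definition, $G_n$ and $\tilde G_n$ represent the linear forms $T_n^*\mu$ and $T_n'^*\mu$ on $\mathcal H_K$. In particular, $\|G_n\|=\|P_KT_n^*\mu\|_{-\tau}$.

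By Lemma 1, Lemma 3 applies with $\varepsilon=C/N$, so that
$$\|\tilde G_n-G_n\|\le\frac CN\|\mu\|_{1-\tau}. \tag{8}$$
Lemma 2 and Lemma 3(c) give
$$\|\mu\|_{1-\tau}\le\frac Cq\|\mu\|_{-\tau},\qquad \|G_n\|\ge c\|\mu\|_{-\tau},\qquad \|\mu\|_{-\tau}^2\ge cq^{2\tau-d}L/S .$$
This proves (6), and the decay of the loss follows.

For the last claim, write
$$\tilde G_n=\frac1S\sum_j\mathsf k\big(\cdot-\tilde x_n(x^j)\big)\tilde A_{n+1}(x^j)^\top r_j,\qquad \mathsf k(x)=\sum_{|k|\le K}(1+|k|^2)^{-\tau}e^{ik\cdot x}.$$
Since $\tau\ge d+3$, the kernel $\mathsf k$ is bounded in $\mathcal C^{\tau+2}$ uniformly in $K$. Hence $\|\dot f_n\|_{\mathcal C^{\tau+2}}\le C\sqrt L$. While Assumption 1 holds, the path of $f_n$ has length at most $2C\sqrt{L(0)}/\lambda$, which is less than $1$ if $c$ is small. The assumption therefore never fails. The path has finite length and its limit has zero loss. ∎

### A.4 Proof of Th. 2

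Set $q=\pi/N$. We choose $\eta$, then $\rho\le1$, then the lower bound on $N$. Constants $C_\eta$ may depend on $\eta$ and $g$, and all others depend only on $d,\tau$. Since $f^\star$ is smooth, $\theta^\star\in\mathcal B$ for $K$ large.

**1) The identity (5) persists in $\mathcal B$.** For $\theta\in\mathcal B$ and $\xi=x_{(1)}$, define
$$X_n(x)=x_n(\xi e_1)+x-\xi e_1,\qquad M_n(x)=A_{n+1}(\xi e_1),$$
$$X'_n(x)=\tilde x_n((\xi+\Delta_n)e_1)+x-\xi e_1,\qquad M'_n(x)=\tilde A_{n+1}((\xi+\Delta_n)e_1).$$
If all the blocks equal $f^\star$, the two pairs coincide. This follows from (5) and from the fact that $Df^\star$ depends only on $x_{(2)}$. In that case $X_n$ is a translation of length at most $\pi+1$. Also $M_n=I+\alpha_ne_1e_2^\top$, where $\alpha_n=h\sum_{n<l<N}g'(l/N)$ lies in $[0,4]$ for $N$ large.

In general, write $f_n=f^\star+\rho u_n$ with $\|u_n\|_{\mathcal C^{\tau+2}}\le1$. Apply Lemma 1 on $\mathbb R^{d+1}$ to the blocks
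$$(x,\epsilon)\mapsto\big(f^\star(x)+\sin(\epsilon)u_n(x),\,0\big).$$
As functions of $(x,\epsilon)$, the fields $X_n-\mathrm{id}$ and $M_n$ have $\mathcal C^{\tau+1}$ norm at most $C_\eta$. Since $0\le\Delta_n\le\pi/N$, the differences $X'_n-X_n$ and $M'_n-M_n$ have $\mathcal C^\tau$ norm at most $C_\eta/N$. These differences vanish at $\epsilon=0$.

Integrating in $\epsilon$ from $0$ to $\arcsin\rho$ has two consequences. First, $(M_n,X_n)$ is within $C_\eta\rho$ of the explicit pair above in $\mathcal C^\tau$. For small $\rho$, it is therefore $\Lambda$-regular with $\Lambda$ *independent of $\eta$*. Second,
$$\|X'_n-X_n\|_{\mathcal C^{\tau-1}}+\|M'_n-M_n\|_{\mathcal C^{\tau-1}}\le C_\eta\rho/N. \tag{9}$$
Let $T_n$ and $T'_n$ be the operators associated to these two pairs.

**2) The memory-free direction is close to the gradient of shifted residuals.** Let $\nu$ be the uniform probability measure on either the grid (4) or the circle $[0,2\pi]e_1\subset\mathbb T^d$. For $r\in L^2(\nu;\operatorname{ran}Q)$, set
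$$G(r)=N\int J^\top r\,\mathrm d\nu,\qquad \tilde G(r)=N\int\tilde J^\top r\,\mathrm d\nu,\qquad Ur(\xi)=r(\xi+q).$$
Let $\mathcal V=\{a\cos N\xi+b\sin N\xi:\ a,b\in\operatorname{ran}Q\}$. We take $r\ne0$, arbitrary for the grid and in $\mathcal V$ for the circle.

In both cases, $\mu=r\nu$ satisfies $\|\mu\|_{1-\tau}\le CN\|\mu\|_{-\tau}$. For the grid, this is Lemma 2. For the circle, $|\hat\mu_k|$ is constant on $\{k_{(1)}=\pm N\}$ and zero elsewhere, and
$$\sum_{k'\in\mathbb Z^{d-1}}(1+N^2+|k'|^2)^{-s}\asymp N^{d-1-2s}\qquad\text{for }s\in\{\tau-1,\tau\}.$$

Let $\mu^\Delta$ be the translate of $\mu$ by $-\Delta e_1$. It has the same Sobolev norms as $\mu$. The vector $\tilde G_n(r)$ represents $T_n'^*\mu^{\Delta_n}$, and $G_n(Ur)$ represents $T_n^*\mu^q$. Lemma 3 and (9) give
$$\|G_n(Ur)\|\ge c_0\|\mu\|_{-\tau},\qquad \|\tilde G_n(r)-G_n(Ur)\|\le\big(C_\eta\rho+C_0\mathbf 1_{\Delta_n\ne q}\big)\|\mu\|_{-\tau},$$
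with $c_0,C_0$ independent of $\eta$. At most $\eta N$ layers have $\Delta_n\ne q$. Choose $\eta$ such that $C_0\sqrt\eta\le c_0/4$, and then $\rho$ such that $C_\eta\rho\le c_0/4$. This gives $\|\tilde G(r)-G(Ur)\|\le\frac12\|G(Ur)\|$, and hence
$$\langle G(Ur),\tilde G(r)\rangle>0. \tag{10}$$

The adjoint of $G$ is $G^*\beta=QJ\beta$. The matrix (3), averaged over $\nu$, is thus $\tilde H=\tilde GG^*$. It has the same nonzero eigenvalues as $W=G^*\tilde G$.

**3) First claim.** On the grid, (10) says that $U^\top W$ has a positive definite symmetric part, so $\det(U^\top W)>0$. The operator $U$ is a direct sum of $\operatorname{rank}Q$ cycles of length $2N$, so $\det U=(-1)^{\operatorname{rank}Q}=-1$. Hence $\det W<0$, and $W$ has a negative real eigenvalue. Every interpolator in $\mathcal B$ is unstable.

We conclude as in [16]. If a trajectory converges to a point of $\mathcal B$, then $\tilde G(r)=0$ at this point, so $r=0$ by (10). Cover the interpolators in $\mathcal B$ by countably many of the neighborhoods $\mathcal U$ of Section 2. From some integer time on, the trajectory stays in one of them, and so it lies in the corresponding null set. The flow maps are diffeomorphisms onto their images. The initialization therefore belongs to a countable union of null sets.

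The lower bound of step 2 and Lemma 2 give a PL inequality on $\mathcal B$. The statement on the gradient flow follows by the length argument of A.3.

**4) Second claim.** The field $P_Kf^\star$ does not depend on $x_{(1)}$, and translations are isometries of $\mathcal H_K$. At $\theta^\star$, the operator $W$ therefore commutes with the translations that preserve $\nu$. Hence it preserves $\mathcal V$, the component of frequency $\pm N$.

On $\mathcal V$ we have $U=-I$, so (10) gives $\langle r,Wr\rangle<0$ for $r\neq0$. The eigenvalues of $W$ on $\mathcal V$ thus have negative real part. This settles the grid and the uniform measure. For independent inputs, (3) converges to its mean by the law of large numbers, and eigenvalues are continuous. ∎

### A.5 Proof of Prop. 2

We use the notation of A.3. Inequality (8) does not require separation. With Lemma 3(a), it gives $\|\tilde G_n-G_n\|\le\frac CN\|T_n^*\mu\|_{1-\tau}$.

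The measure $T_n^*\mu$ has total variation at most $C\sqrt L$, which bounds its Fourier coefficients. Splitting at a frequency $1\le\varrho\le K$ gives
$$\|T_n^*\mu\|_{1-\tau}\le2\varrho\|G_n\|+C\varrho^{1-\tau+d/2}\sqrt L .$$
Take $\varrho=cN$ with $c$ small. Then $\|\tilde G_n-G_n\|\le\frac12\|G_n\|+CN^{d/2-\tau}\sqrt L$. Young's inequality gives $\langle G_n,\tilde G_n\rangle\ge\frac14\|G_n\|^2-CN^{d-2\tau}L$, and we average over $n$. ∎

### A.6 Proof of Th. 3

Steps 1 to 5 treat the scheme with $k$ fixed-point iterations, and step 6 treats Heun's method.

Number the neurons so that neuron $1$ is in the last block. Write $a_i(z)=w_i^\top z+b_i$ and $t_i=\tanh a_i$. Almost all inner weights $(w_i,b_i)_i$ satisfy the following conditions.

- We have $w_{1(1)}\ne0$, and the numbers $\gamma_i=w_{i(2)}-w_{i(1)}w_{1(2)}/w_{1(1)}$, for $i\ge2$, are linearly independent over $\mathbb Q$.
- Any $d$ or fewer of the $w_i$ are linearly independent, and the span of fewer than $d$ of them does not contain $\operatorname{ran}Q$.

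We fix such inner weights. By Fubini's theorem, it is enough to prove the result for almost every $v=(v_i)_i$.

**1) A hypersurface.** Fix $\kappa\in\mathbb Q$. We use the affine coordinates $\zeta_1=a_1(z)$, $\zeta_2=z_{(2)}+\kappa$, and $\zeta_j=z_{(j)}$ for $j\ge3$. Let
$$u=t_1-(1-t_1^2)\zeta_2=(1-t_1^2)\big(\tfrac12\sinh2\zeta_1-\zeta_2\big),\qquad Z=\{u=0\}.$$
The set $Z$ is an analytic graph over $(\zeta_j)_{j\ne2}$, and $u$ changes sign across it. On $Z$,
$$\zeta_2=\frac{t_1}{1-t_1^2},\qquad \nabla u=(1+t_1^2)w_1-(1-t_1^2)e_2. \tag{11}$$

We claim that the functions $(\zeta_j)_{j\ne2}$ and $(t_i)_i$ are algebraically independent on $Z$. Since $t_i$ is a Möbius function of $e^{2a_i}$, we may replace it by $e^{2a_i}$. A nontrivial relation would read
$$\sum_\nu P_\nu\big((\zeta_j)_{j\ne2},e^{2\zeta_1}\big)\exp\Big(2\sum_{i\ge2}\nu_ia_i\Big)=0,$$
with finitely many multi-indices $\nu$ and polynomials $P_\nu$.

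Fix $(\zeta_j)_{j\ge3}$ so that some $P_\nu$ remains a nonzero polynomial, and let $\zeta_1\to+\infty$. The logarithm of the modulus of each nonzero term is $(\sum_i\nu_i\gamma_i)\sinh2\zeta_1+O(\zeta_1)$. The numbers $\sum_i\nu_i\gamma_i$ are distinct, so one term dominates all the others. This is a contradiction.

**2) A variation of the weights.** Let $z=x_{N-1}$ be the input of the last block. The matrix $\tilde J$ depends on $x$ only through $z$, and it is jointly analytic in $(z,v)$.

Let $p=Qv_1$. Let $\alpha$ be the direction in weight space that varies $v_1$ by $p$, varies the affine function $a_1$ by $-\zeta_2$, and leaves the other neurons unchanged. Then
$$QJ\alpha=h\,u(z)\,p,\qquad\text{so that}\qquad \tilde J^\top QJ\alpha=h\,u(z)B(z),\quad\text{where } B=\tilde J^\top p. \tag{12}$$

Let $F_n$ be the set of neurons in the blocks after block $n$, and let $V_n=\operatorname{span}(p,(w_i)_{i\in F_n})$. The backward recursion gives $\tilde A_{n+1}^\top p\in V_n$. Let $E$ be the space of directions whose $v_i$-component lies in $V_n$ for every block $n$ and every neuron $i$ of that block. Both $\alpha$ and $B(z)$ belong to $E$, and
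$$\dim E\le D:=m\sum_n\big(\min(d,1+|F_n|)+d+1\big).$$

**3) For almost every $v$, the vectors $B(z)$, $z\in Z$, span $E$.** It is enough to find one $v$ for which they span a space of dimension $D$. Indeed, some $D\times D$ minor of some matrix $[B(z^1),\dots,B(z^D)]$ is then a nonzero analytic function of $v$, and its zero set is null.

Take $v=\epsilon\bar v$, and write $f_n=\epsilon\bar f_n$ and $p=\epsilon\bar p$. The space $E$ does not depend on $\epsilon\ne0$. We choose $\bar v$ such that
$$\dim E=D,\qquad \ell_i:=\bar p^\top\bar v_i\ne0\ \text{ for all } i,\qquad w_1^\top\bar v_1\ne0,\qquad (w_1+e_2)^\top\bar v_1\ne0 .$$
By our conditions on the inner weights, these requirements exclude only a proper algebraic set.

At fixed $z$, as $\epsilon\to0$, we have $\tilde x_n\to z$ and
$$\tilde A_{n+1}^\top\bar p=\bar p+\epsilon h\sum_{i'\in F_n}\ell_{i'}(1-t_{i'}^2)w_{i'}+O(\epsilon^2).$$
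In the last block, $\Phi(z')-z=-h(f_{N-1}(z')-f_{N-1}(z))$. Iterating from $z'=z+hf_{N-1}(z)$ gives
$$\tilde x_{N-1}-z=(-1)^k(\epsilon h)^{k+1}(D\bar f_{N-1})^k\bar f_{N-1}+O(\epsilon^{k+2}). \tag{13}$$

For $\beta\in E$, consider the function $\psi_\beta=N\bar p^\top\tilde J\beta$ on $Z$. We list $D$ directions $\beta$, together with the pointwise limit of $\psi_\beta$ as $\epsilon\to0$. Below, neuron $i$ is in block $n$.

- (a) Vary $v_i$ by $\bar p$. The limit is $|\bar p|^2t_i$.
- (b) Vary $a_i$ by $\phi/\epsilon$, with $\phi\in\{1,\zeta_1,\dots,\zeta_d\}$ and $(i,\phi)\ne(1,\zeta_2)$. The limit is $\ell_i(1-t_i^2)\phi$.
- (c) Vary $v_i$ by $e/\epsilon$, with $e$ in a basis of $V_n\cap\bar p^\perp$. The limit is $h\,t_i\sum_{i'\in F_n}\ell_{i'}(w_{i'}^\top e)(1-t_{i'}^2)$.
- (d) Take $\beta=\epsilon^{-k-2}\alpha$. Since $\ell_1=|\bar p|^2$, we have $\psi_\beta=\epsilon^{-k-1}|\bar p|^2u(\tilde x_{N-1})$ exactly. By (13), the limit is a nonzero multiple of $\nabla u^\top(D\bar f_{N-1})^k\bar f_{N-1}$.

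By (11), the last expression is a polynomial in the $t_i$. Its coefficient of $t_1^{2k+3}$ is $(w_1+e_2)^\top\bar v_1\,(-w_1^\top\bar v_1)^k\ne0$.

We check that these $D$ limits are linearly independent. By step 1, a linear relation between them is an identity of rational functions in the indeterminates $(\zeta_j)_{j\ne2}$ and $(t_i)_i$, with $\zeta_2=t_1/(1-t_1^2)$. We eliminate its coefficients in turn.

1. An indeterminate $\zeta_j$, $j\ne2$, appears only in (b), and the polynomials $1-t_i^2$ are independent. This removes the terms with $\phi=\zeta_j$.
2. Only the terms with $\phi=\zeta_2$ and $i\ge2$ have a pole at $t_1=1$. Taking the residue removes them.
3. Among the remaining terms, only (d) has degree greater than $3$. This removes (d).
4. For $i'\in F_n$, the monomial $t_it_{i'}^2$ now appears only in the terms (c) of neuron $i$. The corresponding combination $e\in V_n\cap\bar p^\perp$ is thus orthogonal to every $w_{i'}$ with $i'\in F_n$. It is then orthogonal to $V_n$, so $e=0$.
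5. The remaining functions $t_i$ and $1-t_i^2$ are independent.

Linear independence is witnessed by a nonzero determinant at $D$ points of $Z$, so it persists for small $\epsilon\ne0$. This proves the claim. We discard the exceptional $v$ for all $\kappa\in\mathbb Q$ at once.

**4) A negative eigenvalue.** The map $x\mapsto z$ is analytic and at bounded distance from the identity. By Brouwer's theorem it is onto, so by Sard's theorem its Jacobian is not identically zero. By analyticity the Jacobian does not vanish identically on $\Omega$, so the image of $\Omega$ contains an open ball $O$. The function $\frac12\sinh2a_1(z)-z_{(2)}$ is nonconstant on $O$, so we can choose $\kappa\in\mathbb Q$ such that $Z$ meets $O$.

Suppose that $\beta\in E$ satisfies $u(z)\,\beta^\top B(z)\ge0$ on $O$. Since $u$ changes sign across $Z$, the function $\beta^\top B$ vanishes on $Z\cap O$. By analyticity it vanishes on $Z$, and step 3 gives $\beta=0$.

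The convex cone generated by the vectors $u(z)B(z)$, $z\in O$, thus lies in no closed half-space of $E$ bounded by a linear hyperplane. It is therefore equal to $E$, and it contains $-\alpha$. By (12), there are finitely many points $x^j\in\Omega$ and weights $\omega_j>0$ such that
$$\sum_j\omega_j\tilde J(x^j)^\top QJ(x^j)\,\alpha=-\alpha .$$

Form a dataset of size $S$ by repeating these points with frequencies tending to $\omega_j/\sum_l\omega_l$ as $S\to\infty$. The matrix (3) converges to a matrix with a negative eigenvalue, so $\theta^\star$ is unstable for all large $S$. This remains true if a fixed finite set of further inputs is included. It also remains true under small perturbations of all the inputs.

**5) Nondegeneracy when $Q=I$.** It is enough to show that, for almost every $v$, the columns of $J$ are linearly independent functions of $x$. By analyticity, finitely many points of $\Omega$ then satisfy $\bigcap_j\ker J(x^j)=\{0\}$, and we include them in the dataset.

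As in step 3, one value of $v$ suffices. Take $v=\epsilon\bar v$ and divide the columns of the inner weights by $\epsilon$. After a change of basis, and up to positive factors, the columns tend to
$$t_ie_j\qquad\text{and}\qquad(1-t_i^2)\phi\,\bar v_i,\quad\phi\in\{1,\zeta_1,\dots,\zeta_d\}.$$
By step 3, a combination of the scalar functions $t_i$ and $(1-t_i^2)\phi$ that vanishes on $Z$ has the coefficients of a multiple of $u$. Since $u$ is not identically zero, these scalar functions are independent on $\mathbb R^d$. As $\bar v_i\ne0$, the limiting columns are independent too.

**6) Heun's method.** Put neuron $1$ in block $N$, and let $z=\hat x_{N-1}$. The admissible $v$ form a convex open set containing $0$. On this set, $x_{N-1}\mapsto z$ is a diffeomorphism whose inverse is analytic in $(z,v)$. Hence $\tilde J$ is again analytic in $(z,v)$, and (12) holds with $h/2$ in place of $h$.

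For $1\le n\le N-1$, block $n$ is evaluated twice, and its first evaluation feeds the second. For these blocks we add the neurons of block $n$ itself to $F_n$. Every backpropagated vector that enters an evaluation of block $n$ then lies in $V_n$.

The limits (a), (b) and (c) are unchanged, except that each summand is multiplied by a positive constant coming from the coefficients of the scheme. The monomial $t_it_{i'}^2$ still determines the pair $(i,i')$, including when $i=i'$.

Let $\tilde z=\tilde x_{N-1}+hf_{N-1}(\tilde x_{N-1})$. Expanding one forward and one reverse step, as in the proof of [1, Prop. 5], replaces (13) by
$$\tilde z-z=-\tfrac14(\epsilon h)^2(D\bar f_N-D\bar f_{N-1})(\bar f_N-\bar f_{N-1})+O(\epsilon^3).$$
For $\beta=\epsilon^{-3}\alpha$, we have $\psi_\beta=\frac12\epsilon^{-2}|\bar p|^2u(\tilde z)$. Its limit is a polynomial in the $t_i$, whose coefficient of $t_1^5$ is a nonzero multiple of the one found for $k=1$. The elimination in step 3, and steps 4 and 5, now apply without change. ∎
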